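# Simplicity, Symmetry, and the Logic of Independent Experiments

Claude

*Autonomous unpublished manuscript*

### Abstract

Kevin Kelly justified Ockham's razor by showing that it minimizes reversals of opinion, and obtained respect for symmetry as a by-product. This paper runs the argument the other way, without any appeal to costs. Consider rules that draw a (possibly trivial) conclusion in every problem about a data stream that has finitely many answers, each a finite Boolean combination of verifiable propositions. Call such a rule *coherent* if it never breaks a symmetry, conjoins its conclusions about independent experiments, and keeps its conclusions when the question is coarsened. It is shown that a coherent rule that accepts even one nowhere dense hypothesis, in even one of these problems, obeys Ockham's razor in *all* of them. Conversely, the razor is coherent and converges to the truth, so it is the strongest coherent rule that does so. In these problems, a conclusion violates the razor exactly when it can be combined with the null hypotheses of finitely many independent experiments, and an irrelevant source of data, to break a symmetry.

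## 0.1 Introduction

You hear a particle rattling down a chute. It will be green or blue, and nothing in your problem favors either color. Science advises you to wait and see. Kelly (2005, §0.15) explains the advice as an instance of Ockham's razor, and explains the razor as the way to converge to the truth without needless changes of mind. So costs come first, simplicity second, and symmetry last.

Can the order be reversed? It would be useful if it could, since a scientist may simply deny that she minds changing her mind, or may dislike Kelly's worst-case way of keeping score. It is harder to shrug off the charge of having chosen between two answers that the problem cannot tell apart.

The prospects look poor. Symmetry prohibits something only in symmetrical problems, and the razor does its most characteristic work in lopsided ones. If you count particles and guess one more than you have seen, no symmetry exchanges your answer with any other.

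But scientists address more than one problem, and conclusions have consequences. This essay shows that the symmetry a violator breaks can be found in a *larger* problem, assembled from independent experiments about which she has already committed herself. The result holds for all *bounded* problems: those about data streams, with finitely many answers, each a finite Boolean combination of verifiable propositions. A rule for such problems that respects symmetry and two principles of logic has only two options. It can refuse, always and everywhere, to accept a sharp hypothesis such as "no particle will ever appear", and so fail to converge to the truth when that hypothesis is true. Or it can obey Ockham's razor, always and everywhere.

## 0.2 Some Earlier Arguments from Cost and from Symmetry

The established arguments for the topological razor start from a measure of performance. Schulte (1999) uses retractions and convergence time, and Luo and Schulte (2006) use ordinal bounds on mind-changes. Kelly (2005) compares sequences of answers, and Kelly (2007) compares retractions together with their timing. Kelly and Mayo-Wilson (2010) admit random methods. Genin and Kelly (2019) treat reversals and cycles, and allow disjunctive conclusions. In each case the razor is recommended because its rivals do worse. Convergence alone does not suffice, though it is compatible with considerable doxastic discipline (Baltag et al. 2016).

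An older tradition appeals to invariance. Salmon (1963) argued for the straight rule of induction from convergence, normalizing conditions and independence of language, and had to restrict the admissible predicates in order to escape Goodman's "grue"; see also (Hacking 1965). No such restriction is needed below. A grue-like translation counts as a symmetry only if it preserves both the topology of evidence and the question asked, as in Kelly's account.

The closest relative of the present *method* lies in economics. Sandomirskiy et al. (2026) show that consistency across products of unrelated decisions, together with monotonicity and continuity, forces a stochastic choice rule to be random coefficients logit, even on menus that are not products. The moral that an axiom about products can govern everything else is theirs. The objects and proofs here are different. I know of no earlier derivation of Kelly's razor whose premises assign no cost to error, delay or retraction.

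## 0.3 A Visit to the Particle Lab

A machine will emit finitely many particles at arbitrary times. None has appeared yet. Ockham says "zero", but you say "exactly one".

An auditor shows you a second machine of the same kind, unconnected with the first. You say "exactly one" again. Call a machine *single* if it emits exactly one particle. The auditor now has two questions:

1. Is at least one of the two machines single?
2. Is exactly one of the two machines single?

You believe that both are single, so you answer "yes" to the first and "no" to the second.

The questions sound different, but watch what happens as particles arrive:

| particle counts | (0,0) | (1,0) | (2,0) | (2,1) | (2,2) |
|---|---|---|---|---|---|
| question 1 | no | yes | no | yes | no |
| question 2 | no | yes | no | yes | no |

In each case nature can drive you through four changes of answer and no more, and in each case "yes" is nowhere dense. It will be shown that this is all there is to know about either question. Once a suitable stream of irrelevant data is recorded alongside the machines, a continuous recoding of the data turns each question into the other, "yes" into "yes" and "no" into "no".

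So the auditor sets up two such labs, and asks question 1 about the first and question 2 about the second. The joint problem has a symmetry that exchanges ("yes", "no") with ("no", "yes"). You chose the former. You are in the position of the scientist who heard the rattle and said "green".

Notice that the auditor never complained about your retractions. He used nature's ability to force them only to recognize two questions as the same.

## 0.4 Problems and Demonic Sequences

A *world* is a data stream in $\mathbb N^\omega$. The *fan* $[s]$ consists of the streams that extend the finite string $s$. The fans are the information states, and they generate the topology, whose open sets are the verifiable propositions. A *problem* $P=(\Omega,\mathcal Q)$ is a nonempty set $\Omega$ of worlds with a partition $\mathcal Q$ into nonempty *answers*. Closures and complements are taken in $\Omega$. A *hypothesis* is a union of answers. A problem is *bounded* if it has finitely many answers, each a finite Boolean combination of open sets.¹

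A *subproblem* restricts $P$ to a fan that meets $\Omega$. A *coarsening* merges answers. The *product* $P\times P'$ describes two independent experiments: its worlds are pairs of worlds, with the data interleaved, and its answers are the sets $A\times A'$. All three operations preserve boundedness. A problem with only one answer is *trivial*. It represents data about which nothing is asked.

Write $*$ for concatenation. For finite sequences of subsets of $\Omega$, define

$$c(\,)=\Omega,\qquad c(X*\sigma)=\overline{X\cap c(\sigma)}.$$

Call $\sigma$ *demonic* if $c(\sigma)\neq\emptyset$. The first clause below shows that this agrees with Kelly's game-theoretic definition. These facts are essentially known (cf. Genin and Kelly 2019). Proofs of all the propositions are collected in the Appendix.

**Proposition 1 (Demonic sequences)**

*(a) Let $\sigma$ be a sequence of answers in a solvable problem. If $\sigma$ is demonic, nature can force any convergent method to produce its terms in order. Otherwise, some convergent method never does so.*

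*(b) Deleting terms, or repeating them in place, leaves a demonic sequence demonic.*

*(c) A sequence of sets $X_i\times X'_i$ is demonic in $P\times P'$ if and only if both coordinate sequences are demonic.*

*(d) If there are finitely many answers, a sequence of hypotheses $(H_1,\dots,H_k)$ is demonic if and only if some sequence of answers $A_i\subseteq H_i$ is.*

*(e) In a bounded problem, the number of changes of answer in a demonic sequence has a finite maximum.*

That maximum is the *height* $h(P)$.

Kelly (2005, proposition 1) shows that an answer $A$ in a solvable problem is Ockham just in case $A*\sigma$ is demonic whenever $\sigma$ is. Take this as the definition, and extend it to hypotheses: $H$ is *Ockham* if $H*\sigma$ is demonic for every demonic sequence $\sigma$ of answers.

¹ Real parameter spaces are included by passing to their data. Let $\Theta$ be a $T_0$ space with countable base $(U_i)$, and let a stream for $\theta$ list exactly the indices $i$ with $\theta\in U_i$. The map from streams to parameters is a continuous, open surjection, so its preimages commute with closure and the demonic sequences are unchanged. Thus any finite semialgebraic question about $\mathbb R^n$ gives a bounded problem.

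## 0.5 Coherent Rules

A *rule* $R$ assigns to each bounded problem $P$ a nonempty hypothesis $R(P)$, its conclusion. Concluding $\Omega$ is suspending judgment. Say that $R$ *accepts* $H$ in $P$ if $R(P)\subseteq H$. A rule responds to evidence by being applied to the current subproblem. It *converges* in $P$ if, in each world, it accepts the true answer in all sufficiently late subproblems.

A *symmetry* of $P$ is a homeomorphism of $\Omega$ onto itself that permutes the answers. A rule is *coherent* if it satisfies three conditions.

**Symmetry.** Every symmetry of $P$ maps $R(P)$ onto itself.

**Conjunction.** $R(P\times P')\subseteq R(P)\times R(P')$.

**Consequence.** If $P'$ coarsens $P$, and $R$ accepts in $P$ a hypothesis $H$ of $P'$, then $R$ accepts $H$ in $P'$.

Conjunction says that you keep both of your conclusions when two unrelated experiments are written up in one report. Consequence says that you stand by a conclusion when asked a less detailed question that can still express it. Neither condition mentions topology, and none of the three mentions simplicity, time, or even truth.

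A hypothesis is *sharp* if it is nonempty and nowhere dense, like a point null hypothesis about a real parameter. The simplest example is the *particle test* $T_0$. Its worlds are the binary streams with at most one 1, and it asks whether the null hypothesis $X_0=\{0^\omega\}$ is true. Since $X_0$ remains sharp in every subproblem it survives in, a rule that converges in $T_0$ must at some point accept a sharp hypothesis.

## 0.6 Ockham Passes the Audit

Among the demonic sequences of answers with no two adjacent terms equal, call a sequence *maximal* if it is not a proper subsequence of another. For bounded $P$, let $O(P)$ be the union of the answers that begin maximal sequences.

**Proposition 2 (Coherence of the razor)** *A hypothesis of a bounded problem $P$ is Ockham if and only if it contains $O(P)$. The rule $O$ is coherent and converges in every bounded problem.*

So $O$ accepts exactly the Ockham hypotheses. When Kelly's razor licenses an answer, $O$ gives it. When the razor licenses none, $O$ may still have something to say. Suppose you hear the rattle, and the answers are "just one green particle", "just one blue particle" and "more than one particle". Then $O$ concludes that there will be just one particle, green or blue.

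## 0.7 How to Catch a Violator

A *sharp test* is a bounded problem with two answers $X$ and $\neg X$, where $X$ is sharp. The *height* of a sharp hypothesis is the height of the test that asks about it. Since $\neg X$ is dense, the longest demonic sequence in such a test ends with $\neg X$. Hence $X$ is Ockham in its test exactly when its height is odd.

Tests of equal height can differ greatly. One may have countably many worlds and another uncountably many, and one may be compact while the other is not. The first step is to show that irrelevant data can erase all such differences.

**Proposition 3 (Twin tests)** *Let $X_1\subseteq\Omega_1$ and $X_2\subseteq\Omega_2$ be the sharp answers of two sharp tests of equal height. There are a nonempty $Z\subseteq\mathbb N^\omega$ and a homeomorphism $\Omega_1\times Z\to\Omega_2\times Z$ that carries $X_1\times Z$ onto $X_2\times Z$. Consequently, no coherent rule accepts $X_1$ in the first test and $\neg X_2$ in the second.*

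The second step is the auditor's pair of questions, in general form.

**Proposition 4 (Parity)** *Every sharp hypothesis that a coherent rule accepts has odd height.*

This is far from the full razor, for a violation may be invisible to every yes/no question about the problem. Consider the following problem $P^*$, with answers $A,B,C$. The first datum reveals which of two machines you face. The first machine emits at most three particles, and the true answer is $A,B,C,A$ according as it emits $0,1,2,3$. The second emits at most one, and the true answer is $C$ or $B$ according as it emits $0$ or $1$. Before the first datum, the maximal sequences are

$$(A,B,C,A)\qquad\text{and}\qquad(C,B).$$

Answer $A$ begins the longest of them, and the cell containing $A$ is Ockham in every yes/no coarsening. Yet $A$ is not Ockham, because $(A,C,B)$ is not demonic. To catch someone who says $A$, the auditor must make the short sequence $(C,B)$ matter more than the long one.

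He does it with many auxiliary tests, arranged in two batches. He frames a yes/no question that is sensitive to the first batch only while $C$ holds, and to the second batch only while $B$ holds. To get the most changes out of that question, nature must pass through $C$ and then $B$, and so cannot start at $A$. The construction works for any violation and any auxiliary sharp test of odd height.

**Proposition 5 (Amplification)** *Let $H$ be a nonempty hypothesis that is not Ockham in a bounded problem $P$. Let $T$ be a sharp test of odd height with sharp answer $X$. Then, for some $M$, the problem $P\times T^M$ has a sharp hypothesis $G\supseteq H\times X^M$ of even height.*

## 0.8 Coherence + One Sharp Hypothesis ⇒ Ockham

The pieces now fit together.

**Proposition 6 (Ockham Dichotomy Theorem)** *Let $R$ be a coherent rule on bounded problems. Either $R$ never accepts a sharp hypothesis, or every hypothesis that $R$ accepts in any bounded problem is Ockham. In particular, if $R$ converges in the particle test, then $O(P)\subseteq R(P)$ for every bounded $P$.*

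The sharp hypothesis can be any one you like, in any bounded problem, however remote from the matter at hand. It is not assumed to be simple. Accept it, and you are committed to the razor everywhere.

By propositions 2 and 6, $O$ is the strongest coherent rule that converges in every bounded problem. Other such rules can differ from it only by concluding less. Efficiency now comes last in the order of explanation. Kelly (2005, proposition 5) proves that the Ockham solutions are exactly the efficient ones when the games of forcing a sequence of answers are determined, as they are here by proposition 1(a). So every coherent, convergent rule is efficient, although no one asked it to be.

The result can also be stated without mentioning rules, in the manner of a Dutch book theorem. Say that a nonempty hypothesis $H$ of $P$ *hides a broken symmetry* if there are a number $m$, a trivial problem $I=(Z,\{Z\})$, and a coarsening of $P\times T_0^m\times I$ in which some answer contains $H\times X_0^m\times Z$ and is moved by a symmetry of that coarsening.

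**Proposition 7 (Ockham characterization by symmetry)** *For a nonempty hypothesis $H$ of a bounded problem, the following are equivalent:*

1. *$H$ is Ockham;*
2. *$H$ is accepted by some coherent rule that converges in every bounded problem;*
3. *$H$ hides no broken symmetry.*

## 0.9 Four Ways Out

Each premise of the dichotomy does some work.

**Proposition 8 (Independence)** *For each of Symmetry, Conjunction, Consequence, and acceptance of some sharp hypothesis, there is a rule that has the other three properties and violates Ockham's razor. When Conjunction or Consequence is the one omitted, the rule can also be made to converge in every bounded problem.*

Two of the exits deserve comment. Without Consequence, you may favor the answers that begin the *longest* demonic sequences, in the spirit of worst-case mind-change counting (cf. Luo and Schulte 2006). That rule says $A$ in $P^*$. So Kelly's decision to compare whole sequences, and not merely their lengths, has a rationale of its own: comparing lengths leads to conclusions that are disowned when the question is coarsened.

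Conjunction will be resisted by anyone who accepts only highly probable hypotheses, for the reasons familiar from the preface paradox (Makinson 1965). The theorem does not refute that position. It concerns scientists who accept theories outright and reason from several of them at once.

## 0.10 Infinite Questions, and a Limit

Particle counting has infinitely many answers, as does curve fitting. But a violation of the razor involves only finitely many answers at a time. Suppose each of countably many answers is a finite Boolean combination of open sets. Say that $R$ *endorses* answer $A$ if it accepts $A$ in every coarsening that keeps $A$ and finitely many other answers and lumps together the rest. This is what Consequence demands of someone who concludes $A$.

**Proposition 9 (Infinite questions)** *In such a problem, every answer endorsed by a coherent rule that accepts some sharp hypothesis is Ockham. In particle counting, $O$ endorses exactly the number of particles seen so far.*

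Some restriction on the answers is unavoidable. Kelly's question whether the total number of particles is even or odd is solvable but not bounded. In each of its subproblems, toggling the next unobserved bit is a symmetry that exchanges the two answers, so no rule that satisfies Symmetry can converge there. I have not determined how far the dichotomy extends into the territory between bounded problems and this example.

## 0.11 Conclusion: Ockham's Other Employer

On Kelly's account, Ockham is an efficiency expert, hired to keep down the number of surprises. It turns out that a firm with no interest in efficiency would have to hire him too. In bounded problems, a scientist who puts her results together, stands by their consequences, refuses to choose between mirror images, and is willing to accept just one sharp hypothesis has no room left for a non-Ockham conclusion.

None of this shows that the simple answer is true, or probably true. It shows that the taste for simplicity and the distaste for arbitrary choice, which look like separate scruples in a single problem, are tied together as soon as problems can be combined.

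## 0.12 Bibliography

- Baltag, A., Gierasimczuk, N. and Smets, S. (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", arXiv:1606.07518.
- Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949-989.
- Hacking, I. (1965) "Salmon's Vindication", *Philosophy of Science* 32: 269-271.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript dated December 12, Carnegie Mellon University.
- Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-finding Efficiency", *Theoretical Computer Science* 383: 270-289.
- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Knaster, B. and Reichbach, M. (1953) "Notion d'homogénéité et prolongements des homéomorphies", *Fundamenta Mathematicae* 40: 180-193.
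- Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989-1011.
- Makinson, D. (1965) "The Paradox of the Preface", *Analysis* 25: 205-207.
- Salmon, W. (1963) "On Vindicating Induction", *Philosophy of Science* 30: 252-261.
- Sandomirskiy, F., Sung, P. H., Tamuz, O. and Wincelberg, B. (2026) "A Separability Foundation for Random Coefficients Logit", arXiv:2312.04827.
- Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.

## 0.13 Appendix: Proofs

**Proof of proposition 1.** (a) Let $\sigma=(A_1,\dots,A_k)$, let $C_i=c(A_i,\dots,A_k)$, and let $C_{k+1}=\Omega$. These sets are closed and increase with $i$.

Suppose $C_1\ne\emptyset$. Nature presents a world in $A_1\cap C_2$ until the method says $A_1$, as it must if it is to converge. The current fan then meets $C_2$, and hence meets $A_2\cap C_3$. Nature switches to a world in that set, and so on.

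Suppose $C_1=\emptyset$. At each stage, let $j\geq2$ be the least index such that the current fan meets $C_j$. This index never decreases, and in world $w$ it settles on the least $j$ with $w\in C_j$. For that $j$ we have $w\notin A_{j-1}$, since otherwise $w\in C_{j-1}$. So a convergent method remains convergent if it is modified to suspend judgment whenever it would say $A_{j-1}$. If the modified method produced $A_1,\dots,A_k$ in order, then by induction $j\geq i+2$ when it produces $A_i$. That is impossible for $i=k$.

(b) We have $c(X*\sigma)\subseteq c(\sigma)$ and $c(X*X*\sigma)=c(X*\sigma)$. Also, $c(X*\sigma)$ is monotone in both $X$ and $c(\sigma)$.

(c) The closure of a product is the product of the closures.

(d) Closure and intersection distribute over finite unions.

(e) Let the answers be Boolean combinations of open sets $U_1,\dots,U_m$. By (d), it suffices to bound the changes in a demonic sequence of atoms of the algebra these sets generate. If $(D,D')$ is a demonic pair of atoms and $D\subseteq U_i$, then $D'$ meets $U_i$, so $D'\subseteq U_i$. Each change therefore enlarges the collection of $U_i$ that contain the current atom, and there are at most $m$ changes. ⊣

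**Proof of proposition 2.** Let $H$ be Ockham and let $\sigma$ be maximal. By 1(d), $A*\sigma$ is demonic for some answer $A\subseteq H$. By maximality, $A$ is the first term of $\sigma$. So $O(P)\subseteq H$. Conversely, by 1(e), every demonic sequence $\sigma$ of answers comes from some maximal $\tau$ by deleting and repeating terms. So does $A*\sigma$, where $A$ is the first term of $\tau$. Hence $O(P)$ is Ockham, and so is every hypothesis containing it.

Symmetries permute the maximal sequences, which gives Symmetry. By 1(c), $O(P)\times O(P')$ is Ockham in $P\times P'$, which gives Conjunction. For Consequence, let $H$ be a hypothesis of the coarsening $P'$ that is Ockham in $P$. By 1(d), a demonic sequence $\sigma'$ of answers of $P'$ refines to a demonic sequence $\sigma$ of answers of $P$. Since $H*\sigma$ is demonic, so is $H*\sigma'$.

For convergence, note that the set $c(\sigma)$ computed in a subproblem is the intersection of the original set with the fan. Fix a world $w$ with true answer $A$. By 1(e), there are only finitely many distinct sets $c(\sigma)$, and they are closed. So every sufficiently small fan around $w$ meets $c(\sigma)$ only if $w\in c(\sigma)$. In that case $w\in c(A*\sigma)$. Hence $A$ is Ockham in all sufficiently late subproblems, and $O$ accepts it. ⊣

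**Proof of proposition 3.** The proof has four steps. The second uses the standard absorbing property of infinite powers, and the third adapts the extension technique of Knaster and Reichbach (1953).

*Step 1: the structure of a sharp test.* Let $X$ be the sharp answer of a test of height $h$. Write $S_i$ for $X$ when $i$ is odd and for $\neg X$ when $i$ is even. Put $F_0=\Omega$ and $F_{i+1}=\overline{S_{i+1}\cap F_i}$. Since $\neg X$ is dense, $F_i=c(S_i,\dots,S_0)$. For the same reason, every demonic sequence of answers comes from $(S_h,\dots,S_0)$ by deleting and repeating terms. Thus

$$\Omega=F_0\supseteq F_1\supseteq\dots\supseteq F_h\neq\emptyset=F_{h+1}.$$

The *rung* $F_i\setminus F_{i+1}$ is contained in $S_i$, so $X$ is the union of the odd rungs. Also, $S_i\cap F_i$ is dense in $F_i$.

Each $F_{i+1}$ is nowhere dense in $F_i$. For suppose a nonempty, relatively open $V\subseteq F_i$ lies in $F_{i+1}$. Then $V$ is relatively open in $F_{i+1}$ as well, so both $X$ and $\neg X$ are dense in $V$. By induction $V\subseteq F_j$ for every $j$, contradicting $F_{h+1}=\emptyset$.

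*Step 2: the irrelevant data.* Let $\mathcal C$ be the countable family consisting of:

- the nonempty sets $L\cap[s]$, where $L$ is a rung of either test and $s$ is a finite string;
- the sets of constant streams $\{i^\omega:i<j\}$, for $1\le j\le\omega$, which are discrete spaces.

A nonempty intersection of a member of $\mathcal C$ with a fan is homeomorphic to a member of $\mathcal C$. Let $Z$ be a countable product in which each member of $\mathcal C$ occurs infinitely often. It embeds in $\mathbb N^\omega$. Adding finitely many factors from $\mathcal C$, or replacing finitely many by others, does not change its homeomorphism type. In particular, $L\times Z\cong Z$ for each rung $L$.

A *box of level $m$* is a nonempty subset of $Z$ obtained by fixing the first $m$ digits of the first $m$ coordinates. Every box is homeomorphic to $Z$. The levels are successively finer clopen partitions that together form a base. So each nonempty open subset of $Z$ is a disjoint union of countably many boxes, namely the maximal ones it contains. It is therefore homeomorphic to $D\times Z$ for a discrete $D\in\mathcal C$, and hence to $Z$.

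Define a *ladder of height $n$* to be a space $Y\subseteq\mathbb N^\omega$ with closed sets $Y=F_0\supseteq\dots\supseteq F_n\neq\emptyset=F_{n+1}$, each nowhere dense in its predecessor, such that every nonempty, relatively open subset of every rung is homeomorphic to $Z$. A nonempty open subset of a ladder is again a ladder, possibly of smaller height. By what has been shown, $\Omega_1\times Z$ and $\Omega_2\times Z$ are ladders of the same height.

*Step 3: any two ladders $Y,Y'$ of the same height $n$ are homeomorphic by a map that preserves rungs.* Use induction on $n$. For $n=0$, both are homeomorphic to $Z$. For $n>0$, fix a homeomorphism $f:F_n\to F'_n$, which exists since both are homeomorphic to $Z$. Call clopen sets $U\subseteq Y$ and $U'\subseteq Y'$ *matched* if $f(U\cap F_n)=U'\cap F'_n\neq\emptyset$.

I claim that for each matched pair and each $m_0$ there are clopen partitions

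$$U=W\sqcup\bigsqcup_\alpha U_\alpha,\qquad U'=W'\sqcup\bigsqcup_\alpha U'_\alpha$$

in which $W$ and $W'$ are ladders of height $n-1$, each pair $U_\alpha,U'_\alpha$ is matched, and each $U_\alpha$ and $U'_\alpha$ lies in a fan of length at least $m_0$.

By nowhere density, there are points $y\in U\cap(F_{n-1}\setminus F_n)$ and $y'\in U'\cap(F'_{n-1}\setminus F'_n)$. Choose $m\geq m_0$ so large that the fans of length $m$ around $y$ and $y'$ miss $F_n$ and $F'_n$, respectively.

There is a continuous retraction $r:U\to U\cap F_n$. To define it, choose a point of $U\cap F_n$ in each fan that meets that set, and send each $x\in U\setminus F_n$ to the point chosen for the smallest such fan around $x$. Streams that agree on their first $p$ digits have images that do so too, so $r$ is continuous. Define $r':U'\to U'\cap F'_n$ likewise.

For strings $s,t$ of length $m$, let $K_{st}=\{x\in U\cap F_n\cap[s]: f(x)\in[t]\}$. The nonempty sets $K_{st}$ form a relatively clopen partition of $U\cap F_n$. For these, put

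$$U_{st}=[s]\cap r^{-1}(K_{st}),\qquad U'_{st}=[t]\cap r'^{-1}(f(K_{st})).$$

These pairs are matched. The sets $r^{-1}(K_{st})$ form a clopen partition of $U$, so the $U_{st}$ are disjoint and their union is clopen. The remainder $W$ misses $F_n$ and contains $y$, so it is a ladder of height $n-1$. The same holds for $W'$. This proves the claim.

Start with the matched pair $(Y,Y')$. At stage $m_0=1,2,\dots$, split every current matched pair as in the claim, setting aside the remainders. A point outside $F_n$ has a fan that misses $F_n$, so it eventually falls into a remainder. The remainders therefore partition $Y\setminus F_n$ into open sets, and likewise in $Y'$. By the induction hypothesis, each $W$ is homeomorphic to its partner $W'$ by a map that preserves rungs. Let $\phi$ be the union of these maps with $f$.

Then $\phi$ is a bijection that preserves rungs, is continuous off $F_n$, and maps each matched set in the construction onto its partner. The matched sets containing a point $x\in F_n$ form a neighborhood base at $x$, and their partners form one at $f(x)$. So $\phi$ is continuous at $x$. The same argument applies to $\phi^{-1}$.

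*Step 4: the conclusion.* Step 3 gives a homeomorphism $\phi:\Omega_1\times Z\to\Omega_2\times Z$ that preserves rungs, and hence carries $X_1\times Z$ onto $X_2\times Z$. Let $T_1,T_2$ be the two tests and let $I=(Z,\{Z\})$. The map

$$(u,v)\mapsto(\phi^{-1}(v),\phi(u))$$

is a symmetry of $(T_1\times I)\times(T_2\times I)$. It exchanges the answers $(X_1\times Z)\times(\neg X_2\times Z)$ and $(\neg X_1\times Z)\times(X_2\times Z)$. If a coherent rule accepted $X_1$ in $T_1$ and $\neg X_2$ in $T_2$, then by Conjunction its conclusion in this product would be the first of these answers. That contradicts Symmetry. ⊣

**Proof of proposition 4.** Suppose that a coherent $R$ accepts a sharp $X$ of even height $h$. By Consequence, it accepts $X$ in the test $T$ that asks about $X$. By Conjunction, it accepts $X\times X$ in $T\times T$. Let $X_\vee$ say that at least one coordinate lies in $X$, and let $X_\oplus$ say that exactly one does. Both are sharp. By Consequence, $R$ accepts $X_\vee$ in the test of $X_\vee$, and accepts $\neg X_\oplus$ in the test of $X_\oplus$.

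By 1(c) and 1(d), both tests have height at most $2h$. Since $h$ is even, the longest demonic sequence of $T$ begins and ends with $\neg X$. Let the first coordinate run through that sequence while the second rests at its first term. Then let the second run through it while the first rests at its last term. The resulting sequence is demonic by 1(b) and 1(c). The two coordinates are never both in $X$, so both $X_\vee$ and $X_\oplus$ change truth value at each of the $2h$ steps. Both tests thus have height $2h$, contradicting proposition 3. ⊣

**Proof of proposition 5.** Let $h=h(T)$ and $d=h(P)$. Choose a demonic sequence of answers $\sigma=(B_1,\dots,B_k)$ such that $H*\sigma$ is not demonic. Since $H$ is nonempty, $k\geq1$. Then:

(†) No answer $A$ for which $A*\sigma$ is demonic is contained in $H$. In particular, $B_1\not\subseteq H$.

Fix an even $N\geq d+2$, and let $M=kN$. Divide $\{1,\dots,M\}$ into $k$ consecutive *batches* of length $N$. Call the answers of $P\times T^M$ *states*. A state consists of an answer $A$ of $P$ and $M$ test results. Let $n$ be the number of those results that equal $\neg X$. Let $G$ be the union of the states in which either

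- $n=0$ and $A\subseteq H$, or
- $n$ is odd, $n$ lies in batch $i$, and $A=B_i$.

Then $G\supseteq H\times X^M$. Since $M$ is even and positive, every state in $G$ has some test result equal to $X$. So $G$ is sharp. Let $\ell$ be its height.

Two observations will be used. First, since $N$ is even, the odd member of $\{j-1,j\}$ lies in the same batch as $j$. Second, since $h$ is odd, the longest demonic sequence of $T$ begins with $X$ and ends with $\neg X$.

*The height $\ell$ is at least $hM$.* Start with every test at $X$. Run the tests through that longest sequence one after another, holding the answer of $P$ at $B_i$ while the tests whose indices lie in batch $i$ run. This sequence of states is demonic by 1(b) and 1(c). While test $j$ runs, $n$ oscillates between $j-1$ and $j$, and the state lies in $G$ exactly when $n$ is odd. For $j=1$ this uses $B_1\not\subseteq H$. So each of the $hM$ test changes alters the truth value of $G$.

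*The height $\ell$ is even.* Take a demonic sequence with $\ell$ changes in the test of $G$. By 1(d), refine it to a demonic sequence of states, and let $A_0$ be the answer of $P$ in the first state. Prefix the state with answer $A_0$ and every test at $X$. Append the state with the last answer of $P$ and every test at $\neg X$. Finally, interpolate states so that each step changes at most one coordinate. By the second observation, step 1 of the proof of proposition 3, and 1(b) and 1(c), the sequence is still demonic. It changes the truth value of $G$ at least $\ell$ times, and hence exactly $\ell$ times.

At most $d$ steps change the answer of $P$. So at least $\ell-d\geq hM-d$ steps change both a test result and the truth value of $G$. At most $hM$ steps change a test result at all. Hence at most $d$ steps are *idle*, in the sense that they change a test result but not the truth value of $G$.

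Along the sequence, $n$ moves from $0$ to $M$, by at most one per step. For each $j$, consider the first step at which $n$ rises from $j-1$ to $j$. These steps occur in the order of $j$. Batch $i$ contains at least $N-1>d$ indices $j\geq2$, so for one of them the step is not idle. The even member of $\{j-1,j\}$ is positive, so the corresponding state is outside $G$. The other state must then be inside $G$. By the first observation, the answer of $P$ at that step is $B_i$.

Thus the answers of $P$ along the sequence include $A_0,B_1,\dots,B_k$ in order, so $A_0*\sigma$ is demonic. By (†), $A_0\not\subseteq H$, so the first state is outside $G$. The last state has $n=M$, so it is outside $G$ too. The number $\ell$ of changes is therefore even. ⊣

**Proof of proposition 6.** Suppose that $R$ accepts a sharp hypothesis $X$. By Consequence, it accepts $X$ in the corresponding test $T$. By proposition 4, $T$ has odd height. Suppose also that $R$ accepts a non-Ockham $H$ in a bounded problem $P$, and take $M$ and $G$ from proposition 5. By Conjunction, $R$ accepts $H\times X^M$ in $P\times T^M$, so it accepts $G$. But $G$ is sharp and has even height, contradicting proposition 4.

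If $R$ converges in $T_0$, it accepts the sharp hypothesis $X_0$ in some subproblem. Then each $R(P)$ is Ockham, and so contains $O(P)$ by proposition 2. ⊣

**Proof of proposition 7.** Statements 1 and 2 are equivalent by propositions 2 and 6.

Suppose that $H$ is Ockham in $P$. The rule $O$ accepts $H$ in $P$ and accepts $X_0$ in $T_0$. By Conjunction and Consequence, any answer containing $H\times X_0^m\times Z$ in a coarsening of $P\times T_0^m\times I$ is the conclusion of $O$ in that coarsening. By Symmetry, no symmetry moves it. So 1 implies 3.

Suppose that $H$ is not Ockham. Since $T_0$ has height 1, proposition 5 gives a sharp $G\supseteq H\times X_0^M$ of even height $\ell\geq2$. In $T_0^\ell$, let $D$ say that an odd number of the $\ell$ machines emit a particle. Since $\ell$ is even, $D$ implies that some machine never emits one, so $D$ is sharp. Its height is $\ell$: each machine contributes at most one change, and they can fire one at a time. Also, $X_0^\ell\subseteq\neg D$.

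Apply step 4 of the proof of proposition 3 to the tests of $G$ and $D$. After its coordinates are reordered, the resulting four-answer problem is a coarsening of $P\times T_0^{M+\ell}\times(Z^2,\{Z^2\})$. The answer "$G$ and $\neg D$" contains $H\times X_0^{M+\ell}\times Z^2$ and is moved by a symmetry. So 3 implies 1. ⊣

**Proof of proposition 8.** *Without Consequence.* Let $L(P)$ be the union of the answers that begin demonic sequences with $h(P)$ changes. This rule satisfies Symmetry. By 1(b) and 1(c), heights add under products, and a sequence that attains the sum attains the height in each coordinate. That gives Conjunction. Since $L(P)\subseteq O(P)$, the rule converges, and so accepts a sharp hypothesis. But $L(P^*)=A$, which is not Ockham.

*Without Conjunction.* Let $R(P^*)=A$, and let $R(P)=O(P)$ for every other $P$. Since $A=L(P^*)$, Symmetry holds. Since $R(P)\subseteq O(P)$ always, $R$ converges, and Consequence holds in passing from any problem other than $P^*$ to a coarsening. It remains to check the three yes/no coarsenings of $P^*$. In each, with repetitions removed, $(A,B,C,A)$ becomes a three-term sequence that begins with the cell containing $A$. The image of $(C,B)$ is a subsequence of it. So $O$, and hence $R$, concludes that cell.

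*Without Symmetry.* Let $b$ be the lexicographically least stream in the closure of $\Omega$ in $\mathbb N^\omega$. Along the fans around $b$, the finite set of demonic sequences without adjacent repetitions decreases, so it stabilizes. Let $R(P)$ be the union of the answers that make up the conclusion of $O$ in all sufficiently late subproblems along $b$. The stream $b$ does not depend on the question, and in a product it is the interleaving of the corresponding streams of the factors. So $R$ inherits Consequence and Conjunction from $O$. It accepts $X_0$ in $T_0$. But asked whether the first datum will be 0 or 1, it answers 0, which is not Ockham.

*Without a sharp hypothesis.* Let $R(P)$ be the union of the answers that are somewhere dense. Finite unions of nowhere dense sets are nowhere dense, so $R(P)$ is nonempty and Consequence holds. A product with a nowhere dense factor is nowhere dense, so Conjunction holds. Symmetry is clear. But in $T_0$ the rule concludes that the particle will appear, which is not Ockham. ⊣

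**Proof of proposition 9.** Let $R$ endorse $A$, and let $\sigma$ be a demonic sequence of answers. The coarsening that keeps $A$ and the terms of $\sigma$ is bounded, and $R$ accepts $A$ in it. By proposition 6, $A*\sigma$ is demonic there. Since $c$ depends only on the sets involved, $A*\sigma$ is demonic in the original problem.

In particle counting, suppose that $j$ particles have been seen. The closure of a nonempty union of answers is again a union of answers, and it includes "exactly $j$". By induction, so does every nonempty $c(\sigma)$, where $\sigma$ is a sequence of hypotheses. So "exactly $j$" is Ockham in each relevant coarsening, and $O$ endorses it. No larger count is Ockham, because that count followed by "exactly $j$" is not demonic. By the first part, $O$ endorses no other answer. ⊣
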